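\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Xn}{\overline X_n}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\done}{$\blacksquare$\medskip}

\title[Edgeworth Expansions under Weak Cram\'er Conditions]{A Sharp Threshold for Uniform-in-$P$ Edgeworth Expansions of Smooth Statistics under Weak Cram\'er Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies when the Edgeworth expansion of a smooth function of sample means is valid to order $1/n$ for data that may be discrete, or even lattice. Only the scalar influence function is assumed to satisfy a weak Cram\'er condition, with exponent $b$. Suppose that the level surface of the statistic has at least $r\ge2$ nonzero principal curvatures. We show that the remainder is $o(1/n)$, uniformly over such distributions and statistics, if and only if $b<r$. For $b\ge r$, the worst remainder is $n^{-1/2-(r+2)/(2b+4)+o(1)}$. For integer-valued data, the condition $b<r$ holds at almost every parameter value. The expansion carries over to the resampling distribution and gives uniform-in-$P$ higher order size control of bootstrap-$t$ tests.
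\medskip

\noindent\textsc{Key words.} Edgeworth Expansion; Bootstrap; Weak Cram\'er Condition; Smooth Function Model; Lattice Distributions; Curvature
\medskip

\noindent\textsc{AMS Classification: 60F05, 62E20, 62G09, 62G20}
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ random vectors in $\R^d$ with distribution $P$, mean zero and sample mean $\Xn$, and let $H$ be a smooth function with $H(0)=0$. We study the Edgeworth expansion, through the term of order $1/n$, of the distribution of
\[
T_n\equiv\sqrt n\,H(\Xn).
\]
Standardized and Studentized moment estimators have this form, and the $1/n$ term is the one on which the refinement of two-sided bootstrap tests rests. We seek bounds that are uniform in $P$ and allow $P$ to be discrete.

\cite{BG} proved the expansion under the Cram\'er condition on the vector $X_1$, and the bootstrap theory of \cite{Hall} builds on their result. The condition has been relaxed to conditional versions by \cite{BaiRao} and \cite{WHB}. Another line of work imposes it only on the linear part of the statistic. This gives a remainder $O(1/n)$ (\cite{BGZ97}), and $o(1/n)$ when the quadratic part is suitably nondegenerate (\cite{BGZ86}, \cite{BlG}). All these conditions exclude purely discrete data. A nonlattice linear part gives a remainder $o(n^{-1/2})$ (e.g., \cite{Helmers}), and \cite{GZ} found an oscillating term of order $n^{-1/2}$ for a self-normalized lattice sum.

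The weak Cram\'er condition of \cite{AP} lets a characteristic function approach one in modulus at the rate $|t|^{-b}$, and so admits discrete distributions. For a scalar sum, \cite{Bobkov} showed that it corresponds to an error of order $n^{-1/2-1/b}$, up to logarithms. See also \cite{DH} and \cite{DF}. \cite{Song}, the starting point of this paper, made the expansion of \cite{AP} uniform in $P$, with a view to higher order size control of resampling-based tests. His condition is imposed on the whole vector $X_1$. It therefore fails for counts and for categorical data, where $X_1$ lies on a lattice.

Our main result identifies what is needed in such cases. Two numbers matter. One is the weak Cram\'er exponent $b$ of the scalar influence function $\nabla H(0)'X_1$, which can be finite when $X_1$ is lattice. The other is the number $r$ of nonzero principal curvatures of the surface $\{H=0\}$. For every $r\ge2$, we prove that
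\begin{center}
\emph{the expansion holds uniformly with remainder $o(1/n)$ if and only if $b<r$.}
\end{center}
We also find the exact exponent of the worst remainder for $b\ge r/2+2/r$, a range that includes the threshold. When $2<b<r$, the statistic has a valid expansion even though its linear part may not.

The result has three applications. For integer-valued data and $r\ge2$, the expansion is valid at almost every parameter value. For categorical data and a level surface curved in every direction, the same threshold separates validity from failure for individual distributions. Finally, the symmetric bootstrap-$t$ test has size error $o(1/n)$, uniformly in $P$, when $r\ge2$ and $b<r$.

The use of curvature to damp arithmetic oscillation goes back to lattice point theory and to the central limit theorem for balls (\cite{Esseen}, \cite{Hlawka}, \cite{BeG}). Here $P$ is arbitrary, so there is no dual lattice. We work with the set of frequencies at which the characteristic function has modulus nearly one, and use the weak Cram\'er condition to count them. For $r=2$, which covers odds ratios and regression slopes, counting stops at $1/n$. We pass this barrier by showing that either there are few such frequencies, or they fill a large part of a long progression along which cancellation occurs.

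\section{A Uniform-in-$P$ Edgeworth Expansion of Smooth Statistics}

\subsection{Weak Cram\'er Conditions and Curvature}

We need the weak Cram\'er condition only on a bounded range of frequencies. This will matter for resampling.

\begin{definition}
Given $b,c,R>0$ and $N\in(0,\infty]$, a random variable $W$ satisfies the \emph{weak Cram\'er condition with parameter $(b,c,R)$ up to $N$} if
\[
|\E e^{\ii tW}|\le1-c|t|^{-b}\quad\text{for all real $t$ with } R<|t|\le N.
\]
\end{definition}

The case $N=\infty$ is the condition used by \cite{Song}. Write $X$ for $X_1$, and let $\nu\equiv\nabla H(0)$. Let $\lambda_1,\dots,\lambda_{d-1}$ be the eigenvalues of the quadratic form $\nabla^2H(0)$ restricted to $\nu^\perp$, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_{d-1}|$. When $\|\nu\|=1$, these are the principal curvatures of $\{H=0\}$ at the origin.

\begin{definition}\label{def:class}
Fix integers $d\ge2$ and $0\le r\le d-1$, and numbers $K,b,c,R>0$. Let $\mathscr P_n(b,r)$ be the collection of pairs $(P,H)$ with the following properties.

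(i) $\E X=0$, $\mathrm{Var}(X)=I_d$, and $\E\|X\|^5\le K$.

(ii) $H$ is Borel measurable, $H(0)=0$ and $\|\nu\|=1$. On $\{\|z\|\le1/K\}$, $H$ is $C^4$ and its derivatives up to order four are bounded by $K$.

(iii) $\nu'X$ satisfies the weak Cram\'er condition with parameter $(b,c,R)$ up to $n^{1/(b+2)}$.

(iv) If $r\ge1$, then $|\lambda_r|\ge1/K$.
\end{definition}

Both $P$ and $H$ may depend on $n$. A vector $W$ with a general, possibly singular, covariance matrix is covered by writing $W=\E W+AX$ for a rectangular matrix $A$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $\tilde q_n$ be the Edgeworth density of $\sqrt n\,\Xn$ through order $1/n$; see Section 7 of \cite{BR} (BR, hereafter). Integrating $\tilde q_n$ over $\{z:\sqrt nH(z/\sqrt n)\le x\}$ and expanding through order $1/n$ gives
\[
\Psi_n(x)\equiv\Phi(x)+n^{-1/2}p_1(x)\phi(x)+n^{-1}p_2(x)\phi(x).
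\]
This is the usual formal expansion (Lemma 2.1 of \cite{BG}; Chapter 2 of \cite{Hall}). The polynomial $p_1$ is even and $p_2$ is odd. Their coefficients are polynomials in the moments of $X$ up to order four and the derivatives of $H$ at $0$ up to order three. Define
\[
\Delta_n(P,H)\equiv\sup_{x\in\R}|P\{T_n\le x\}-\Psi_n(x)|.
\]

\subsection{The Expansion and Its Threshold}

Let
\[
\gamma(b,r)\equiv\min\left\{\frac{r+2}{2b+4},\frac r{r+2}\right\}\ \text{ for }r\ge2,\qquad
\gamma(b,1)\equiv\frac4{3b+6},\qquad\gamma(b,0)\equiv\frac1{b+2}.
\]

\begin{theorem}\label{thm:main}
(i) For each $\varepsilon>0$, there is $C>0$ such that for all $n$ and all $(P,H)\in\mathscr P_n(b,r)$,
\[
\Delta_n(P,H)\le Cn^{-1/2-\gamma(b,r)+\varepsilon}.
\]

(ii) If $r=2$ and $b<2$, there are $\eta_0=\eta_0(b,d)>0$ and $C>0$ such that for all $n$ and all $(P,H)\in\mathscr P_n(b,2)$,
\[
\Delta_n(P,H)\le Cn^{-1-\eta_0}.
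\]

The constants $C$ depend only on $d,K,b,c,R$, and in (i) on $\varepsilon$.
\end{theorem}

The matching lower bound holds even if the weak Cram\'er condition is imposed at all frequencies.

\begin{theorem}\label{thm:lower}
Let $b>0$, $d\ge2$ and $0\le r\le d-1$. There are $K,c,R,c_*>0$ and, for all large $n$, pairs $(P_n,H_n)\in\mathscr P_n(b,r)$ satisfying (iii) up to $N=\infty$, such that
\[
\Delta_n(P_n,H_n)\ge c_*n^{-\frac12-\frac{r+2}{2b+4}}.
\]
\end{theorem}

The two exponents agree when $r=0$, and when $r\ge2$ and $b\ge r/2+2/r$. Moreover, $(r+2)/(2b+4)>1/2$ exactly when $b<r$, and $r/(r+2)>1/2$ when $r\ge3$. This gives the threshold.

\begin{corollary}
Let $r\ne1$. Then $\sup_{\mathscr P_n(b,r)}\Delta_n=o(1/n)$ for every choice of $K,c,R$ if and only if $b<r$.
\end{corollary}

For $r=1$, the theorems give validity when $b<2/3$ and failure when $b\ge1$. We do not settle the range in between, nor the exact exponent in the cases where the two bounds differ.

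\subsection{Lattice and Categorical Data}

Curvature also helps to verify the weak Cram\'er condition, because the normal to a curved surface is typically far from rational directions.

\begin{theorem}\label{thm:ae}
Let $g$ be $C^4$ on an open subset of $\R^m$, with $\nabla g\ne0$. Suppose that the surface $\mathscr S\equiv\{g=\theta\}$ has at least $r\ge2$ nonzero principal curvatures at almost every point. Then there is a set $\mathscr N\subset\mathscr S$ of surface measure zero with the following property.

Let $W$ be any $\mathbb Z^m$-valued random vector with a nonsingular covariance matrix, five finite moments, and mean $\mu\in\mathscr S\setminus\mathscr N$. For every $b>2/r$, the variable $\nabla g(\mu)'W$ satisfies a weak Cram\'er condition with exponent $b$ up to $\infty$. Consequently, the standardized version of $g(\overline W_n)$ has
\[
\Delta_n=O(n^{-1-\eta_0})\ \text{ for some }\eta_0>0,\qquad
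\Delta_n=O\big(n^{-\frac32+\frac2{r+2}+\varepsilon}\big)\ \text{ for every }\varepsilon>0.
\]
\end{theorem}

If $g$ is $C^5$ and $W$ has ten moments, the same bounds hold for the Studentized statistic. Indeed, dividing $g-\theta$ by a smooth positive function of the means of $W$ and $WW'$ only rescales the influence function and the restricted Hessian.

For example, the slope in the regression of $V$ on $U$ is a function of $\mu=\E(U,V,U^2,UV)$. Its level surfaces are the graphs $\mu_4=\mu_1(\mu_2-\theta\mu_1)+\theta\mu_3$, so $r=2$. The entropy of a nonuniform distribution on $k$ cells has $r=k-2$, by strict concavity. With at most three cells, the vector of counts has an atom of order at least $1/n$, and no statistic has $\Delta_n=o(1/n)$. Thus Theorem \ref{thm:ae} covers the smallest possible number of cells.

For categorical data, the threshold also applies to individual distributions.

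\begin{theorem}\label{thm:cat}
Let $(P,H)$ be a fixed pair satisfying (i) and (ii) of Definition \ref{def:class}. Suppose that $P$ is supported on $d+1\ge4$ points and that all $r=d-1$ curvatures are nonzero. Let $b^*\le\infty$ be the infimum of the exponents for which $\nu'X$ satisfies a weak Cram\'er condition up to $\infty$.

If $b^*<r$, then $n\Delta_n\to0$. If $b^*>r$, then $\limsup_nn\Delta_n=\infty$. If $r<b^*<\infty$, then
\[
\limsup_{n\to\infty}\frac{\log\Delta_n}{\log n}=-\frac12-\frac{r+2}{2b^*+4}.
\]
\end{theorem}

\section{An Edgeworth Expansion of Resampling Distributions}

\subsection{The Weak Cram\'er Condition for the Empirical Measure}

Let $\hat V_n\equiv n^{-1}\sum_i(X_i-\Xn)(X_i-\Xn)'$. The bootstrap replaces both the distribution $P$ and the direction $\nu$ by estimates. Condition (iii) survives both replacements, with an arbitrarily small loss in the exponent.\footnote{Some arithmetic condition on $P$ is needed. Propositions 3.2 and 3.3 of \cite{Song} would imply that the empirical measure of fair $\pm1$ variables satisfies a weak Cram\'er condition with high probability. However, its characteristic function has modulus one on $\pi\mathbb Z$. The inclusion asserted in Lemma 4.2 there does not hold, and we do not use these results.}

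\begin{proposition}\label{prop:emp}
Let $(P,H)\in\mathscr P_n(b,r)$, $b_1>b$ and $0<\varepsilon<(b_1-b)/(2b_1+4)$. For $n\ge n_0$, the following holds outside an event of probability at most $n^2\exp(-cn^{2/(b+2)}/64)$. If $\|\hat V_n\|\le4$, then for every $\tilde\nu$ with $\|\tilde\nu-\nu\|\le n^{-1/2+\varepsilon}$, the empirical distribution of $(\tilde\nu'X_i)_{i=1}^n$ satisfies the weak Cram\'er condition with parameter $(b_1,c/32,\max\{R,1\})$ up to $n^{1/(b_1+2)}$. Here $n_0$ depends only on $b,b_1,c,R,\varepsilon$.
\end{proposition}

\subsection{Uniform-in-$P$ Size Control of Bootstrap-$t$ Tests}

We use the smooth function model of \cite{Hall}. Let $g$ and $\sigma$ be Borel functions which, on $\{\|z\|\le1/K\}$, are $C^4$ with derivatives up to order four bounded by $K$, and with $\sigma\ge1/K$. Assume that $\sigma^2(\Xn)=\nabla g(\Xn)'\hat V_n\nabla g(\Xn)$ whenever $\|\Xn\|\le1/K$. With $\overline X_n^*$ the mean of a bootstrap sample, define
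\[
T_n\equiv\frac{\sqrt n\,(g(\Xn)-g(0))}{\sigma(\Xn)},\qquad
T_n^*\equiv\frac{\sqrt n\,(g(\overline X_n^*)-g(\Xn))}{\sigma(\overline X_n^*)},
\]
so that $H=(g-g(0))/\sigma$. Let $P^*$ denote probability given the data, and let $\hat\Psi_n$ be the formal expansion of $T_n^*$. Let $\hat c_{1,\alpha}$ and $\hat c_{2,\alpha}$ be the $1-\alpha$ quantiles of $T_n^*$ and $|T_n^*|$ under $P^*$.

\begin{theorem}\label{thm:boot}
Let $0<\gamma<\gamma(b,r)$ and $\varepsilon>0$. Suppose that $(P,H)\in\mathscr P_n(b,r)$ and $\E\|X\|^{20}\le K$. Then, with probability at least $1-Cn^{-3/2}$,
\[
\sup_x|P^*\{T_n^*\le x\}-\hat\Psi_n(x)|\le Cn^{-1/2-\gamma}.
\]
Furthermore, for all $\alpha\in(0,1)$,
\begin{align*}
|P\{T_n>\hat c_{1,\alpha}\}-\alpha|&\le C(n^{-1/2-\gamma}+n^{-1+\varepsilon}),\\
|P\{|T_n|>\hat c_{2,\alpha}\}-\alpha|&\le Cn^{-1/2-\gamma}.
\end{align*}
The constant $C$ depends only on $d,K,b,c,R,\gamma,\varepsilon$. If $r=2$ and $b<2$, the same statements hold for some $\gamma=\gamma_0(b,d)>1/2$.
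\end{theorem}

Thus the one-sided test has size error $o(n^{-1/2})$ for every $b$, with or without curvature. The symmetric test has size error $o(1/n)$ whenever $r\ge2$ and $b<r$.

\section{Proofs}

Throughout, $n$ is large and
\[
M\equiv\sqrt n,\qquad Z\equiv M\Xn,\qquad t_0\equiv n^{1/(b+2)},\qquad
\delta_0\equiv t_0/M=t_0^{-b/2},\qquad L\equiv n^\varepsilon,
\]
where $\varepsilon>0$ is small. Constants $C$ are uniform over $\mathscr P_n(b,r)$ and may depend on $\varepsilon$. We write $A\lesssim B$ if $A\le CL^{C_1}B$, where $C_1$ depends only on $d$ and $b$. A quantity is \emph{negligible} if it is uniformly $O(n^{-m})$ for every $m$.

We use two standard facts. For centered i.i.d.\ vectors with bounded fifth moments, the inequality of \cite{FN} gives
\begin{equation}\label{tail}
P\{\|Z\|>L\}\le Cn^{-3/2}.
\end{equation}
Under (i) of Definition \ref{def:class}, Theorem 9.10 of BR gives
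\begin{equation}\label{low}
\Big|\E e^{\ii\xi'Z}-\int e^{\ii\xi'z}\tilde q_n(z)dz\Big|\le Cn^{-3/2}e^{-\|\xi\|^2/8}\quad\text{for }\|\xi\|\le M/C.
\end{equation}

We first write the event $\{T_n\le x\}$ as the region under a graph. Rotate the coordinates so that $\nu$ is the first basis vector and the restricted Hessian is diagonal. Write $z=(z_0,y)$ and $Z=(Z_0,Y)$, where $y,Y\in\R^{d-1}$, and put $\Lambda(y)\equiv\frac12\sum_j\lambda_jy_j^2$.

Replacing $H$ by its cubic Taylor polynomial changes $T_n$ by $O(L^4n^{-3/2})$ on $\{\|Z\|\le L\}$. By \eqref{tail} and the boundedness of $d\Psi_n/dx$, in proving Theorem \ref{thm:main} we may assume that $H$ is cubic and fix $x$ with $|x|\le2L$. Let $G(a,y)$ solve $H(G(a,y),y)=a$ near the origin. Its derivatives of each order are uniformly bounded, $\nabla_yG(0)=0$, and $\nabla_y^2G(0)=-\mathrm{diag}(\lambda_j)$. Set $h(y)\equiv MG(x/M,y/M)$. For $\|z\|\le L$, we have $MH(z/M)\le x$ if and only if $z_0\le h(y)$. Taylor's formula gives, for $\|y\|\le3L$ and every multi-index $\alpha$,
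\begin{equation}\label{graph}
h(y)=h(0)+\frac{v'y-\Lambda(y)-\varrho(y)}M,\qquad\|v\|\le CL,\qquad|\partial^\alpha\varrho(y)|\le\frac{C_\alpha L^3}M.
\end{equation}

For $w=(t,u)\in\R\times\R^{d-1}$, define
\[
\theta(w)\equiv(t,u-tv/M),\qquad\varphi(w)\equiv\E e^{\ii\theta(w)'X},\qquad D(w)\equiv(1-|\varphi(w)|^2)^{1/2}.
\]
Then $|\varphi|^n\le e^{-nD^2/2}$, so $\varphi^n$ is negligible where $D>L/M$. We also have
\begin{equation}\label{Dform}
D(w)^2=\tfrac12\E|e^{\ii\theta(w)'(X_1-X_2)}-1|^2=\E[1-\cos\theta(w)'(X_1-X_2)].
\end{equation}
Hence $D$ is even and subadditive. By the moment conditions, there is a constant $c_0\in(0,1)$ such that
\begin{equation}\label{Dloc}
D(w)\le2\|w\|\ \text{ for all }w,\qquad D(w)\ge\|w\|/4\ \text{ for }\|w\|\le c_0.
\end{equation}
We take $c_0$ so small that \eqref{low} applies to $\xi=M\theta(w)$ when $\|w\|\le c_0$.

Since $\theta(t,tv/M)=t\nu$, condition (iii) gives $D(t,tv/M)^2\ge c|t|^{-b}$ for $R<|t|\le t_0$. The inequality $D(mw)\le mD(w)$, for a fixed large integer $m$, extends this to $|t|\ge c_0/2$ with a smaller constant. By subadditivity and \eqref{Dloc},
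\begin{equation}\label{wc}
|t|^{-b/2}\le C\big(D(t,u)+\|u\|+L|t|/M\big)\quad\text{for }c_0/2\le|t|\le t_0.
\end{equation}

The first lemma counts the frequencies at which $\varphi^n$ is not negligible.

\begin{lemma}\label{lem:count}
Let $2\le m\le d$, and let $E\subset\R^m\times\{0\}\subset\R^d$ be a Borel set with $D(w-\tilde w)\le CL/M$ for all $w,\tilde w\in E$. Let $\delta_0\le\delta\le1$.

(i) If $w,\tilde w\in E$ and $\|w-\tilde w\|\le c_0$, then $\|w-\tilde w\|\lesssim1/M$.

(ii) If $w,\tilde w\in E$, $\|w-\tilde w\|>c_0$ and $\|u-\tilde u\|\le\delta\le c_0/2$, then $|t-\tilde t|\gtrsim\delta^{-2/b}$.

(iii) The part of $E$ where $|t|\le T$ and $u$ lies in a given set of diameter $\delta$ has $m$-dimensional volume $\lesssim M^{-m}(1+T\delta^{2/b})$.
\end{lemma}

\pf{Proof} Part (i) follows from \eqref{Dloc}. In (ii), we have $|t-\tilde t|\ge c_0/2$. Either $|t-\tilde t|>t_0\ge\delta^{-2/b}$, or \eqref{wc} gives $|t-\tilde t|^{-b/2}\le CL\delta$. In (iii), we may assume $\delta\le c_0/2$, after splitting the set into boundedly many pieces. Choose a maximal subset of the given part of $E$ whose points are more than $c_0$ apart. By (ii), it has $\lesssim1+T\delta^{2/b}$ points. By (i), balls of radius $\lesssim1/M$ around them cover that part of $E$. \done

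The second lemma describes the effect of curvature. Let $\chi:\R^{d-1}\to[0,1]$ be smooth, equal to one on the unit ball, and supported in the ball of radius two. Define
\[
J(t,u)\equiv\int\chi(y/L)\exp\big(\ii t(\Lambda(y)+\varrho(y))-\ii Mu'y\big)dy.
\]
For $1\le T\le n$, put
\[
a_j\equiv(1+T|\lambda_j|+T^2/n)^{1/2},\quad B_j\equiv a_j+T|\lambda_j|,\quad
\mathscr U_T\equiv\{u:M|u_j|\le L^5B_j\text{ for all }j\}.
\]
Note that $a_j\le C\sqrt T$ and $B_j\le CT$, and that $B_j\ge T/K$ for $j\le r$.

\begin{lemma}\label{lem:J}
If $|t|\le2T$, then $\int_{u\notin\mathscr U_T}|J(t,u)|du$ is negligible. If $T/2\le|t|\le2T$, then $|J(t,u)|\lesssim\prod_{j=1}^{d-1}a_j/B_j$ for all $u$.
\end{lemma}

\pf{Proof} Use a smooth partition of unity by translates of one bump function with side lengths of order $1/a_j$, centered at the points $\bar y\in\prod_ja_j^{-1}\mathbb Z$. In each cell, substitute $y_j=\bar y_j+s_j/a_j$. We have $a_j\ge1$, $T|\lambda_j|\le a_j^2$ and $T/M\le a_j$. Hence, by \eqref{graph}, the phase minus its affine part at $\bar y$ has $s$-derivatives $O(L^3)$ of each order. Also, $t\,\partial_j\varrho(\bar y)=O(L^3a_j)$. Integration by parts therefore bounds the contribution of the cell, for any $N$, by
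\[
C_N\prod_j\frac1{a_j}\left(1+\frac{|t\lambda_j\bar y_j-Mu_j|}{L^3a_j}\right)^{-N}.
\]
Only cells with $\|\bar y\|\le3L$ occur. If $M|u_j|>L^5B_j$, the fraction in parentheses is at least $M|u_j|/(2L^3a_j)\ge L^2/2$. This proves the first claim.

For the second, sum the $j$-th factor over $\bar y_j$. The sum is at most $CL$, which suffices when $T|\lambda_j|\le a_j$. Otherwise, it is at most $C(a_j^{-1}+L^3a_j/(T|\lambda_j|))\lesssim a_j/B_j$. \done

\pf{Proof of Theorem \ref{thm:main}(i)} Let $T_*$ be a power of $n$ with exponent in $(0,1)$, to be chosen. Let $\chi_0$ be a smooth probability density supported in $[-1,1]$. Let $\Pi^\pm$ be the convolution of the indicator of $[-5L,\pm1/(MT_*)]$ with $MT_*\chi_0(MT_*\,\cdot)$, and define
\[
f^\pm(z)\equiv\chi(y/L)\,\Pi^\pm(z_0-h(y)).
\]
Then $0\le f^\pm\le1$, and $f^-\le1\{z_0\le h(y)\}\le f^+$ on $\{\|z\|\le L\}$. Expanding $h$, and then the integral of $\tilde q_n$ over $\{z_0\le h(y)\}$, in powers of $1/M$ gives
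\[
\Big|\int f^\pm\tilde q_n-\Psi_n(x)\Big|\lesssim\frac1{MT_*}+n^{-3/2}.
\]
By \eqref{tail}, it remains to bound $\E f(Z)-\int f\tilde q_n$ for $f=f^\pm$.

Write $\hat f(\xi)\equiv\int f(z)e^{-\ii\xi'z}dz$. The map $w\mapsto\theta(w)$ has Jacobian one, so
\[
\E f(Z)=\Big(\frac M{2\pi}\Big)^d\int\hat f(M\theta(w))\varphi(w)^ndw,\qquad
\hat f(M\theta(w))=\hat\Pi(Mt)e^{-\ii Mth(0)}J(t,u).
\]
There is a corresponding formula for $\int f\tilde q_n$, in which the region $\|w\|>c_0$ is negligible. Since $|\hat f|\le CL^d$, \eqref{low} shows that the region $\|w\|\le c_0$ contributes $\lesssim n^{-3/2}$ to the difference. The region $|t|\ge LT_*$ is negligible, because the derivatives of $f$ of order $N$ are $O((MT_*)^N)$.

Let $T_0\equiv t_0/L^6$. The region where $|t|\le2T_0$ and $\|w\|>c_0$ is also negligible. To see this, note that by Lemma \ref{lem:J} we may assume $\|u\|\le CL^5T_0/M=C\delta_0/L$. Then $|t|\ge c_0/2$. If $D(w)\le L/M$, then \eqref{wc} would give $\delta_0\le C(L/M+\delta_0/L)$, which is false for large $n$.

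Let $\psi_0$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$, and let $\psi(s)\equiv\psi_0(s)-\psi_0(2s)$. We have shown that
\begin{equation}\label{master}
|P\{T_n\le x\}-\Psi_n(x)|\lesssim n^{-3/2}+\frac1{MT_*}+\max_\pm\sum_T|I_T|,
\end{equation}
where $T$ runs over the $O(\log n)$ numbers $2^lT_0\le2LT_*$ with $l\ge1$, and
\[
I_T\equiv M^d\int\psi(t/T)\hat\Pi(Mt)e^{-\ii Mth(0)}J(t,u)\varphi(t,u)^n\,dt\,du.
\]

Up to a negligible error, we may restrict this integral to $u\in\mathscr U_T$ and $D(t,u)\le L/M$. For $\delta\in[\delta_0,1]$, cover $\mathscr U_T$ by $\lesssim\prod_j(1+B_j/(\delta M))$ cubes of diameter $\delta$. We have $|\hat\Pi(Mt)|\le2/(M|t|)$ and $T\delta^{2/b}\ge L^{-6}$. Lemmas \ref{lem:count}(iii) and \ref{lem:J} now give
\begin{equation}\label{key}
M|I_T|\lesssim\delta^{2/b}\prod_{j=1}^{d-1}\left(\frac{a_j}{B_j}+\frac{a_j}{\delta M}\right).
\end{equation}
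If also $\delta\gtrsim\sqrt T/M$, every factor in the product is $\lesssim1$, and so
\begin{equation}\label{key2}
M|I_T|\lesssim\delta^{2/b}\,T^{-r/2}\left(1+\frac T{\delta M}\right)^r.
\end{equation}

Take $T_*=n^{\gamma(b,r)}$. It suffices to show that $M|I_T|\lesssim1/T_*$. First let $r\ge2$. For $T\le M$, the choice $\delta=\max\{\delta_0,T/M\}$ gives
\begin{equation}\label{key3}
M|I_T|\lesssim(T/M)^{2/b}\,T^{-r/2}.
\end{equation}
The right side is monotone in $T$, so it is $\lesssim t_0^{-1-r/2}+n^{-r/4}\le2/T_*$. For $T>M$, the choice $\delta=1$ gives $M|I_T|\lesssim(T_*/n)^{r/2}\le1/T_*$, since $\gamma(b,r)\le r/(r+2)$.

If $r=0$ or $r=1$, then $T_*=t_0$ or $T_*=t_0^{4/3}$, respectively. We may thus take $\delta=\delta_0$ in \eqref{key2}, which gives $M|I_T|\lesssim T_*^{r/2}t_0^{-r-1}=1/T_*$. As $\varepsilon$ is arbitrary, the result follows. \done

For $r=2$ and $T$ near $M$, the bound \eqref{key2} only gives $|I_T|\lesssim1/n$. The next lemma supplies the missing cancellation. Assume that $r=2$ and $1<b<2$. Let $\eta>0$ be small, and take $\varepsilon$ so small that $L\le M^\eta$. We write $A\ll B$ if $A\le CM^{C_1\eta}B$, where $C_1$ depends only on $d$ and $b$. Identify $\R^3$ with $\R^3\times\{0\}\subset\R^d$. For $w=(t,u)\in\R^3$, define
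\[
Q(u)\equiv\frac{u_1^2}{2\lambda_1}+\frac{u_2^2}{2\lambda_2},\qquad S(w)\equiv-\frac{M^2Q(u)}t,
\]
and let $\mathscr B_m\equiv\{w\in\R^3:M^{1-m\eta}\le|t|\le M^{1+m\eta},\ \|u\|\le M^{m\eta}\}$.

\begin{lemma}\label{lem:cancel}
There is $\kappa=\kappa(b)>0$ such that the following holds for all sufficiently small $\eta$. Let $A$ be a $C^1$ function supported in $\mathscr B_6$, with $|A|+M|\partial_tA|+\|\nabla_uA\|\ll1$. Then, uniformly in $a\in\R$ and $\zeta\in\R^d$,
\[
\Big|\int_{\R^3}A(w)e^{\ii S(w)+\ii at}\varphi(w+\zeta)^ndw\Big|\ll M^{-2-\kappa}.
\]
\end{lemma}

\pf{Proof} Set
\[
\beta\equiv2/b-1\in(0,1),\qquad k\equiv\lceil100/\beta\rceil,\qquad\tau\equiv M^{-2/(2k+1)}.
\]
Then $M\tau^k=\tau^{-1/2}$ and $\tau\ge M^{-\beta/100}$. Define $\kappa$ by $M^{-(k+1)\kappa}=\tau^{2^{-k-3}}$. Then $\kappa\le\beta/100$ and $\tau^{\beta/8}\le M^{-\kappa}$.

Let $E_m\equiv\{w\in\R^3:D(w+\zeta)\le mL/M\}$. Lemma \ref{lem:count} applies to $E_m$ for each fixed $m$, and the integrand is negligible outside $E_1$. Let $\Omega$ be a maximal subset of $E_1\cap\mathscr B_6$ whose points are more than $c_0$ apart. By Lemma \ref{lem:count}(i), $E_1\cap\mathscr B_6$ has volume $\ll M^{-3}|\Omega|$. We may therefore assume that $|\Omega|\ge M^{1-\kappa}$.

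\emph{Step 1: a short difference close to the $t$-axis.} Cover $\mathscr B_6$ by $\ll M^{1/2+\beta/8}$ boxes of length $M^{1-\beta/8}$ in $t$ and diameter $M^{-1/4}$ in $u$. One box contains $\gg M^{1/2-\beta/8-\kappa}$ points of $\Omega$. Since $b>1$, we have $M^{-1/4}\ge\delta_0$. By Lemma \ref{lem:count}(ii), the $t$-coordinates of these points are $\gg M^{(1+\beta)/4}$ apart. The difference $\omega=(Ms,u_\omega)$ of the two extreme points thus satisfies
\[
M^{-1/4+\beta/10}\le s\le M^{-\beta/8},\qquad\|u_\omega\|\le M^{-1/4},\qquad D(\omega)\le2L/M.
\]
In particular, $s\le\tau^2$ and $\|u_\omega\|\le s\tau$.

\emph{Step 2: a large part of a progression.} Let $N\equiv\lfloor\tau/s\rfloor\le M^{1/4}$. The points $w-j\omega$, for $w\in\Omega$ and $1\le j\le N$, belong to $E_{3N}$. They lie in a region covered by $\ll M$ cubes of diameter $c_0$. Hence one cube receives $\gg NM^{-\kappa}$ of the pairs $(w,j)$. These pairs have distinct $j$'s, because $\Omega$ is separated.

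Fix one such pair $(w_*,j_*)$. For each such pair $(w,j_*+j)$, put $\omega_j\equiv w-w_*$. Then $D(\omega_j)\le2L/M$, $\|\omega_j-j\omega\|\le c_0$ and $D(\omega_j-j\omega)\le6NL/M$. By \eqref{Dloc},
\[
\|\omega_j-j\omega\|\le24NL/M\le\tau^2.
\]
Let $\mathscr A\subset[-1,1]$ be the union of the intervals $[js/\tau,(j+1)s/\tau)$ over these $j$. Its measure satisfies $|\mathscr A|\gg M^{-\kappa}$. On the $j$-th interval, set $\omega(\alpha)=(t(\alpha),u(\alpha))\equiv\omega_j$. For all $\alpha\in\mathscr A$,
\begin{equation}\label{shift}
D(\omega(\alpha))\le2L/M,\qquad|t(\alpha)/M-\tau\alpha|\le2\tau^2,\qquad\|u(\alpha)\|\le2\tau^2.
\end{equation}

\emph{Step 3: averaging over translations.} Let $F$ be the integrand in the lemma. By translation invariance, $\int F=\int\bar F$, where
\[
\bar F(w)\equiv|\mathscr A|^{-k}\int_{\mathscr A^k}F\big(w+\omega(\alpha_1)+\dots+\omega(\alpha_k)\big)d\alpha_1\cdots d\alpha_k.
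\]
We have $|\bar F|\ll1$. By \eqref{shift}, $\bar F$ vanishes outside $\mathscr B_7$ and is negligible outside $E_{2k+1}$. By Lemma \ref{lem:count}(iii) with $\delta=1$, the set $E_{2k+1}\cap\mathscr B_7$ has volume $\ll M^{-2}$.

The set $\{|Q(u)|\le\tau^{1/4}\}$ lies within distance $C\delta$ of at most two lines, where now $\delta=\tau^{1/8}$. Its part with $\|u\|\le M^{7\eta}$ is therefore covered by $\ll1/\delta$ sets of diameter $\delta$. By Lemma \ref{lem:count}(iii), the corresponding part of $E_{2k+1}\cap\mathscr B_7$ has volume
\[
\ll\delta^{-1}M^{-2}\delta^{2/b}=M^{-2}\tau^{\beta/8}\le M^{-2-\kappa}.
\]
It remains to prove that $|\bar F(w)|\ll M^{-\kappa}$ when $w\in\mathscr B_7$ and $|Q(u)|>\tau^{1/4}$.

\emph{Step 4: cancellation.} In the variables $(t/M,u)$, the shifts have size $O(\tau)$, and the derivatives of $S$ of order at most $k+1$ are $\ll M$. In the average defining $\bar F(w)$, replace $A$ by $A(w)$, and replace $S$ by its Taylor polynomial of degree $k$ at $w$. The error is $\ll\tau+M\tau^{k+1}\ll\tau^{1/2}$.

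After expanding that polynomial, the only term that involves all of $\alpha_1,\dots,\alpha_k$ is $\nabla^kS(w)[\omega(\alpha_1),\dots,\omega(\alpha_k)]$. By \eqref{shift}, it equals $\Xi\,\alpha_1\cdots\alpha_k$ up to an error $\ll\tau^{1/2}$, where
\[
\Xi\equiv(M\tau)^k\partial_t^kS(w),\qquad|\Xi|\gg M\tau^k|Q(u)|\ge\tau^{-1/4}.
\]
The factor $e^{\ii at}\varphi(\cdot+\zeta)^n$, at the shifted point, is the expectation of a product of functions of modulus one, each involving at most one $\alpha_i$. Hence, up to an error $\ll\tau^{1/2}$, $\bar F(w)$ is $A(w)|\mathscr A|^{-k}$ times an expectation of integrals of the form
\[
\mathscr I\equiv\int_{[-1,1]^k}e^{\ii\Xi\alpha_1\cdots\alpha_k}\prod_{i=1}^kg_i(\alpha_1,\dots,\alpha_k)\,d\alpha_1\cdots d\alpha_k.
\]
Here $|g_i|\le1$, and $g_i$ does not depend on $\alpha_i$. The indicators of $\mathscr A$ are absorbed in the $g_i$.

As in Weyl's differencing method, one application of the Cauchy--Schwarz inequality for each variable removes the $g_i$:
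\[
|\mathscr I|^{2^k}\le C\int_{[-1,1]^{2k}}\exp\Big(\ii\Xi\prod_{i=1}^k(\alpha_i-\tilde\alpha_i)\Big)d\alpha\,d\tilde\alpha\le C|\Xi|^{-1/2}.
\]
The last inequality holds because the integral over $(\alpha_k,\tilde\alpha_k)$ is at most $4|\Xi\prod_{i<k}(\alpha_i-\tilde\alpha_i)|^{-1/2}$. We conclude that $|\bar F(w)|\ll\tau^{1/2}+M^{k\kappa}\tau^{2^{-k-3}}\ll M^{-\kappa}$. \done

\pf{Proof of Theorem \ref{thm:main}(ii)} Increasing $R$ and $b$ if necessary, we may assume that $1<b<2$. Take $T_*=M^{1+\eta}$ in \eqref{master}, and let $\beta=2/b-1$. It suffices to show that, for a small fixed $\eta$,
\begin{equation}\label{goal}
|I_T|\lesssim M^{-2-\beta\eta},
\end{equation}
since $\varepsilon$ can then be taken much smaller than $\eta$. For $T\le M^{1-\eta}$, this follows from \eqref{key3}.

Let $M^{1-\eta}<T\le2LM^{1+\eta}$, and use \eqref{key} with $\delta=1$. The first two factors are each $\lesssim M^{(\eta-1)/2}$. If $d\ge4$ and $|\lambda_3|\ge M^{-1+5\eta}$, then $T|\lambda_3|\ge M^{4\eta}$ and the third factor is $\lesssim M^{-2\eta}$, which proves \eqref{goal}. We may thus assume that $|\lambda_j|\le M^{-1+5\eta}$ for all $j\ge3$.

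We have $\varphi(t,u)^n=\E\exp(\ii M(tY_0+u'Y))$, where $Y_0\equiv Z_0-v'Y/M$. Apply Fourier inversion in $u$, and insert the explicit form of $\hat\Pi$. This shows that $I_T$ is a linear combination, with bounded coefficients, of two expressions
\[
\frac1T\int e^{\ii at}\psi_1(t/T)\,\E\Big[\Theta(t/T,Y)\exp\Big(\ii MtY_0-\frac12\sum_{j=1}^2(L^{-2}-\ii t\lambda_j)Y_j^2\Big)\Big]dt.
\]
Here $a\in\R$, the smooth function $\psi_1$ is supported in $\{1/4\le|s|\le4\}$ and equals one on the support of $\psi$, and
\[
\Theta(s,y)\equiv\frac{\psi(s)}s\,\hat\chi_0\Big(\frac{sT}{T_*}\Big)\chi\Big(\frac yL\Big)
\exp\Big(\frac{y_1^2+y_2^2}{2L^2}+\ii sT\Big(\varrho(y)+\frac12\sum_{j\ge3}\lambda_jy_j^2\Big)\Big).
\]
The volume of the support of $\Theta$, and its derivatives up to order $d+1$, are $\ll1$. Its Fourier transform therefore has $L^1$ norm $\ll1$. So it is enough to bound the expression uniformly when $\Theta$ is replaced by the exponential of a purely imaginary linear form in $(s,y)$. Such a factor changes $a$ and translates the argument of $\varphi$ by some $\zeta\in\R^d$.

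For $j=1,2$, we use
\[
e^{-(L^{-2}-\ii t\lambda_j)Y_j^2/2}=\frac M{\sqrt{2\pi(L^{-2}-\ii t\lambda_j)}}\int\exp\Big(\ii Mu_jY_j-\frac{M^2u_j^2}{2(L^{-2}-\ii t\lambda_j)}\Big)du_j
\]
and
\[
\frac1{L^{-2}-\ii t\lambda_j}=\frac\ii{t\lambda_j}+\rho_j(t),\qquad\rho_j(t)\equiv\frac{L^{-2}}{t\lambda_j(t\lambda_j+\ii L^{-2})}.
\]
The expression becomes the integral in Lemma \ref{lem:cancel}, with
\[
A(w)=\frac{M^2\psi_1(t/T)}{2\pi T}\prod_{j=1}^2(L^{-2}-\ii t\lambda_j)^{-1/2}\exp\big(-M^2u_j^2\rho_j(t)/2\big).
\]
Both $\mathrm{Re}\,\rho_j$ and $|\rho_j|$ are of exact order $(LT)^{-2}$. At a negligible cost, we may therefore multiply $A$ by a smooth cutoff which equals one for $\|u\|\le M^{5\eta}$ and vanishes for $\|u\|\ge2M^{5\eta}$. The resulting function satisfies the hypotheses of Lemma \ref{lem:cancel}. Hence $|I_T|\le CM^{-2-\kappa+C_1\eta}$, and \eqref{goal} follows when $\eta$ is small enough. \done

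\pf{Proof of Theorem \ref{thm:lower}} Let $q\equiv\lceil t_0\rceil$. Let $V$ be uniform on $q$ equally spaced points, with mean zero and variance one. Its span is $\ell\equiv(12/(q^2-1))^{1/2}$, and $|V|\le\sqrt3$. Let $X$ consist of $V$ and $d-1$ independent standard normal coordinates. Take $\nu=(\nu_0,a/M,0,\dots,0)$, where $a\in[1,2]$ and $\nu_0\equiv(1-a^2/n)^{1/2}$.

For $0<|t|\le q/2$,
\[
|\E e^{\ii tV}|=\left|\frac{\sin(q\ell t/2)}{q\sin(\ell t/2)}\right|\le\frac1{|t|}.
\]
Thus $|\E e^{\ii t\nu'X}|\le1/2$ for $4<|t|\le q/2$. For $|t|>q/2$, the normal coordinate gives
\[
|\E e^{\ii t\nu'X}|\le e^{-t^2/(2n)}\le\exp(-2^{-b-3}|t|^{-b}).
\]
Hence (iii) holds up to $\infty$, with $R=4$ and $c$ depending only on $b$.

Suppose that $r\ge1$. Take $a=1$ and $H(z)\equiv\nu'z+\frac12\sum_{j\le r}y_j^2$. The nonzero curvatures are $\nu_0^2$ and $r-1$ ones, so the pair belongs to $\mathscr P_n(b,r)$ for a fixed $K$. We have
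\[
T_n=\nu_0Z_0+U/M,\qquad U\equiv Y_1+\tfrac12\sum_{j\le r}Y_j^2,
\]
and $U$ has characteristic function
\[
\Gamma(t)\equiv(1-\ii t)^{-r/2}\exp\Big(-\frac{t^2}{2(1-\ii t)}\Big).
\]
The logarithmic derivative of $\Gamma$ is bounded, and $|\Gamma(t)|\ge e^{-1/2}(1+t^2)^{-r/4}$.

Put $t\equiv2\pi/(\ell\nu_0)$, which is of exact order $t_0$. Then $Mt\nu_0Z_0$ is constant modulo $2\pi$. For $f(x)\equiv\exp(\ii Mtx-x^2/2)$, the central limit theorem and dominated convergence give
\[
\frac{|\E f(T_n)|}{|\Gamma(t)|}=\Big|\int\E[e^{\ii s\nu_0Z_0}]\,\frac{\Gamma(t+s/M)}{\Gamma(t)}\,\phi(s)ds\Big|\to2^{-1/2}.
\]
On the other hand, $\int f\,d\Psi_n$ is negligible, and integration by parts gives $|\E f(T_n)-\int f\,d\Psi_n|\le CMt\Delta_n$. Thus $\Delta_n\ge c_*M^{-1}t_0^{-1-r/2}$, as claimed.

For $r=0$, we adapt the idea of the counterexample in \cite{BGZ97}. The variable $Z_0$ takes at most $CqM$ values in $[1,2]$, and their total probability is bounded away from zero. Let $a$ be the most probable of them, and take $H(z)\equiv\nu'z-z_0y_1$. Then $T_n=\nu_0Z_0+(a-Z_0)Y_1/M$ has an atom of mass at least $1/(CqM)$, while $\Psi_n$ is continuous. \done

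\pf{Proof of Theorem \ref{thm:ae}} Write $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. Near a point of $\mathscr S$ where, say, $\partial_1g\ne0$, put $\alpha_j\equiv\partial_jg/\partial_1g$. The rank of the map $(\alpha_j)_{j\ge2}$ on $\mathscr S$ is the number of nonzero curvatures. Hence almost all of $\mathscr S$ is covered by countably many patches, on each of which some $r$ of the $\alpha_j$ define a submersion into $\R^r$. Preimages of null sets under a submersion are null. Since $\sum_qq^{-rb/2}<\infty$ for $b>2/r$, the Borel--Cantelli lemma gives a null set $\mathscr N$ outside which
\[
\inf_{q\ge1}\,q^{b/2}\max_j\langle q\alpha_j(\mu)\rangle>0\quad\text{for every }b>2/r.
\]

Let $D_W(\xi)\equiv(1-|\E e^{\ii\xi'W}|^2)^{1/2}$. As in \eqref{Dform}, $\langle\xi'p/2\pi\rangle\le C_pD_W(\xi)$ for each difference $p$ of two atoms of $W$. These differences span $\R^m$, so the group they generate contains $l\mathbb Z^m$ for some integer $l\ge1$. Thus $\max_j\langle l\xi_j/2\pi\rangle\le CD_W(\xi)$.

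Take $\xi=t\nabla g(\mu)$, and let $q$ be the integer nearest to $s\equiv lt\,\partial_1g(\mu)/2\pi$. Then
\[
\langle q\alpha_j\rangle\le\langle s\alpha_j\rangle+|\alpha_j|\langle s\rangle\le CD_W(t\nabla g(\mu)).
\]
Hence $1-|\E e^{\ii t\nabla g(\mu)'W}|\ge D_W(t\nabla g(\mu))^2/2\ge|t|^{-b}/C$ for large $|t|$. The bounds on $\Delta_n$ follow from Theorem \ref{thm:main}, with $b$ slightly larger than $2/r$. \done

\pf{Proof of Theorem \ref{thm:cat}} The upper bounds follow from Theorem \ref{thm:main}. It remains to show that, for each $b\in(r,b^*)$, we have $\Delta_n\ge n^{-1/2-(r+2)/(2b+4)}/C$ for infinitely many $n$.

The $d+1$ atoms are affinely independent, so $\mathscr L\equiv\{\xi:\xi'(X_1-X_2)\in2\pi\mathbb Z\text{ a.s.}\}$ is a lattice in $\R^d$. As in \eqref{Dform}, $\mathrm{dist}(\xi,\mathscr L)^2\le C(1-|\E e^{\ii\xi'X}|)$. Since $b<b^*$, there are points $(t,u)\in\mathscr L$, in the rotated coordinates, with $t\to\infty$ and $\|u\|\le Ct^{-b/2}$. Take $n\equiv\lceil t^{b+2}\rceil$. Then $M\|u\|\le Ct$, and $M(tZ_0+u'Y)$ is constant modulo $2\pi$.

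As $\Lambda$ is nondegenerate, we can write $\frac12z'\nabla^2H(0)z=\Lambda(y+z_0a)-a_0z_0^2$ for some $a\in\R^r$ and $a_0\in\R$. Define
\begin{align*}
f(x)&\equiv\exp\big(-x^2/2+\ii M(t-u'a)x+\ii a_0tx^2\big),\\
F(z)&\equiv\exp\big(-z_0^2/2+\ii t\Lambda(y+z_0a)-\ii Mu'(y+z_0a)\big).
\end{align*}
Since $X$ is bounded, $P\{\|Z\|>\log n\}$ is negligible. A Taylor expansion of $H$ then gives
\[
|\E f(T_n)|=|\E F(Z)|+O(tM^{-1}\log^4n).
\]
For bounded i.i.d.\ vectors, the quadratic Wasserstein distance between $Z$ and $N(0,I_d)$ is $O(M^{-1}\log n)$ (\cite{Zhai}). Since $\|\nabla F(z)\|\le Ct(1+\|z\|)$, we may replace $Z$ by a standard normal vector within the same error. This error is $O(t^{-b/2}\log^4t)=o(t^{-r/2})$.

In the normal integral, take $y+z_0a$ as a new variable and integrate out $z_0$. The result is a positive constant times
\[
\det(\Sigma_t)^{-1/2}\exp\big(-M^2u'\Sigma_t^{-1}u/2\big),\qquad\Sigma_t\equiv\Sigma-\ii t\,\mathrm{diag}(\lambda_j),
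\]
where $\Sigma$ is a fixed positive definite matrix. As $\mathrm{Re}\,\Sigma_t^{-1}=O(t^{-2})$, its modulus is of exact order $t^{-r/2}$.

Finally, $\int f\,d\Psi_n$ is a Gaussian integral bounded by a power of $n$ times $e^{-n/C}$, and $\int|df/dx|\,dx\le CMt$. Integration by parts gives $\Delta_n\ge M^{-1}t^{-1-r/2}/C$. \done

\pf{Proof of Proposition \ref{prop:emp}} Let
\[
\hat D(\xi)^2\equiv1-\Big|\frac1n\sum_je^{\ii\xi'X_j}\Big|^2=\frac{n-1}nU_n(\xi),
\]
where $U_n(\xi)$ is the $U$-statistic with kernel $1-\cos\xi'(X_1-X_2)\in[0,2]$. For $\max\{R,1\}<t\le n^{1/(b_1+2)}$, we have $\E U_n(t\nu)\ge ct^{-b}$. By Section 5 of \cite{Hoeffding}, $U_n$ obeys the Chernoff bounds for a mean of $\lfloor n/2\rfloor$ independent copies of its kernel. Therefore
\[
P\{U_n(t\nu)\le ct^{-b}/2\}\le\exp(-\lfloor n/2\rfloor ct^{-b}/16)\le\exp(-cn^{2/(b+2)}/64).
\]
Take a union bound over a grid of mesh $1/n$ in this range. Outside the resulting event, $\hat D(t\nu)\ge c^{1/2}t^{-b/2}/2$ at the grid points.

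If $\|\hat V_n\|\le4$, then $\hat D$ is subadditive and $\hat D(\xi)\le2\|\xi\|$. For all $t$ in the range and all large $n$, it follows that
\[
\hat D(t\tilde\nu)\ge c^{1/2}t^{-b/2}/3-2/n-2tn^{-1/2+\varepsilon}\ge c^{1/2}t^{-b/2}/4.
\]
The last step uses the bound on $\varepsilon$, which makes $t^{1+b/2}n^{-1/2+\varepsilon}$ tend to zero uniformly over the range. The modulus of the empirical characteristic function is thus at most $1-\hat D^2/2\le1-ct^{-b_1}/32$. \done

\pf{Proof of Theorem \ref{thm:boot}} Choose $b_1>b$ with $\gamma<\gamma(b_1,r)$. For the last assertion of the theorem, take instead $b_1=(b+2)/2$ and $\gamma=1/2+\min\{\eta_0(b_1,d),1/4\}$. We may assume that $\varepsilon$ is small.

Apply \eqref{tail} to the centered monomials in $X$ of degree at most four, and Markov's inequality with fourth moments to the centered average of $\|X_i\|^5$. This gives an event of probability $1-O(n^{-3/2})$ on which the sample moments up to order four are within $n^{-1/2+\varepsilon/2}$ of the population moments, and the fifth absolute sample moment is bounded. Remove from it the exceptional event of Proposition \ref{prop:emp}, and call the result $\mathscr E_n$.

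Let $\hat P$ be the empirical distribution of $\hat V_n^{-1/2}(X_i-\Xn)$, and let
\[
\hat H(z)\equiv\frac{g(\Xn+\hat V_n^{1/2}z)-g(\Xn)}{\sigma(\Xn+\hat V_n^{1/2}z)}.
\]
The statistic associated with $(\hat P,\hat H)$ is $T_n^*$, and $\|\nabla\hat H(0)\|=1$. Its influence function is $\tilde\nu'(X^*-\Xn)$, where $\tilde\nu\equiv\nabla g(\Xn)/\sigma(\Xn)$. On $\mathscr E_n$, we have $\|\tilde\nu-\nu\|\le n^{-1/2+\varepsilon}$, and the derivatives of $\hat H$ and $H$ at zero, up to order three, differ by at most $n^{-1/2+\varepsilon}$. By Proposition \ref{prop:emp}, $(\hat P,\hat H)\in\mathscr P_n(b_1,r)$ on $\mathscr E_n$, with new nonrandom constants $K,c,R$. Theorem \ref{thm:main} gives the first assertion.

On $\mathscr E_n$, the coefficients of $p_1,p_2$ are within $Cn^{-1/2+\varepsilon}$ of their bootstrap versions. Thus $\sup_x|\hat\Psi_n(x)-\Psi_n(x)|\le Cn^{-1+\varepsilon}$. In $\Psi_n(x)-\Psi_n(-x)$, the term $p_1$ cancels, so the corresponding difference for absolute values is at most $Cn^{-3/2+\varepsilon}\le Cn^{-1/2-\gamma}$.

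Now let $T$ stand for $T_n$ or $|T_n|$, with distribution function $F$, bootstrap distribution function $\hat F$ and critical value $\hat c$. Let $\delta$ be the corresponding claimed bound, with a suitable constant. We have shown that $\sup|\hat F-F|\le\delta$ on $\mathscr E_n$, and that the jumps of $F$ are at most $\delta$. On $\mathscr E_n$, therefore,
\[
\{F(T)>1-\alpha+2\delta\}\subset\{T>\hat c\}\subset\{F(T)\ge1-\alpha-\delta\}.
\]
Since $|P\{F(T)\le p\}-p|\le\delta$ for all $p\in[0,1]$, both size bounds follow. \done

\end{document}
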